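# How many squares does a kernel sum-of-squares prediction band need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel sum-of-squares (kSoS) prediction bands are learned by optimizing over a positive semi-definite operator, whose rank is the number of squares. We bound the factor lost in the training objective when this rank is limited to $r$. The kernel is a fixed Gaussian or Matérn kernel on a $d$-dimensional cube, and the loss is taken in the worst case over samples of size $n$ and over the weight given to mean width.

With nuclear norm regularization alone, the loss is $O(n^{2/(r+1)})$. This order is exact for $r\le d$ when the kernel is Gaussian, or Matérn with smoothness $\nu>1$. The loss persists far beyond rank $d$. For the Gaussian kernel with $d\ge4$ it is at least $c\,n^{1/(r+1)}$ for every $r$, so $\Theta(\log n)$ squares are necessary and sufficient for a bounded loss. For every Matérn kernel, it grows as a power of $n$ up to a rank exponential in $d$. The lower bounds also hold with elastic-net regularization and symmetry penalties.

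In the other direction, with nuclear norm regularization alone, a single square is optimal when the width weight is zero. For Matérn kernels and i.i.d. inputs with a density bounded above and below, a single square loses at most $O(\log n)$ with high probability.

## 1. Introduction

A useful prediction band follows the local size of the errors, which may differ above and below the prediction. Allain, Da Veiga and Staber (2026) learn the two half-widths as kSoS functions, link them with a symmetry penalty, and calibrate the result by conformal prediction. Their representer theorem reduces learning to a problem over two $n\times n$ positive semi-definite (PSD) matrices.

These matrices are the computational bottleneck, and the method favors low rank in two ways. It penalizes the nuclear norm, and on large samples it replaces the kernel matrix with a low-rank approximation. We ask how far this reduction can go: **how small can the rank be before the optimal value of the learning problem deteriorates?**

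### 1.1 Conformal prediction

A predictor $\widehat m$ and non-negative functions $f_{\rm low},f_{\rm up}$ are fitted on a pre-training sample $(X_i,Y_i)_{i\le n}$. Split conformal prediction computes a quantile $\widehat q_\alpha$ on a second sample and returns

$$\widehat C(x)=\big[\widehat m(x)-f_{\rm low}(x)-\widehat q_\alpha,\ \widehat m(x)+f_{\rm up}(x)+\widehat q_\alpha\big].$$

Marginal coverage holds for any fitted functions. Our results concern the fitting stage, before calibration.

### 1.2 Kernel sum-of-squares

Let $\mathcal H$ be a reproducing kernel Hilbert space (RKHS) with kernel $k$ and feature map $\phi$. A PSD operator $\mathcal A$ defines the kSoS function $f_{\mathcal A}(x)=\langle\phi(x),\mathcal A\phi(x)\rangle$ (Marteau-Ferey et al., 2020). The operator has rank at most $r$ exactly when $\mathcal A=\sum_{l\le r}u_l\otimes u_l$ for some $U=(u_1,\dots,u_r)\in\mathcal H^r$. In that case

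$$f_{\mathcal A}(x)=|U(x)|^2,\qquad \|\mathcal A\|_\star=\|U\|^2:=\sum_l\|u_l\|_{\mathcal H}^2 .$$

Liang (2022) and Allain et al. (2025) used such functions for symmetric bands.

**Rank reduction.** A semi-definite program with $n$ linear constraints has a solution of rank at most $\sqrt{2n}$ (Barvinok, 1995; Pataki, 1998). For covering constraints like ours, Luo et al. (2007) showed that rank one loses a factor of order $n^2$ in the worst case. The Gaussian rounding of So et al. (2008) gives order $n^{2/r}$ at rank $r$. These are the closest earlier results.

They concern arbitrary matrices, whereas a prediction band ties the objective and the constraints to one smooth, positive kernel in a fixed dimension. Generic hard instances therefore need not occur. Lower bounds on the number of squares in an exact polynomial identity (Choi et al., 1995) do not settle the question either, since a band only has to dominate the residuals.

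**Contributions.** Section 2 improves the exponent $2/r$ to $2/(r+1)$ for nuclear norm regularization, and shows that the new exponent is optimal for $r\le d$ and differentiable feature maps. It then gives lower bounds beyond rank $d$, through a construction that encodes many directions in the positions of interpolation nodes. Section 3 identifies settings where one square is enough. Proofs are in the appendix.

## 2. The learning problem under a rank constraint

**Assumption 1.** Inputs lie in $\mathcal X=[-1,1]^d$. The kernel is Gaussian, or Matérn with smoothness $\nu>0$. Its lengthscale is fixed and $k(x,x)=1$.

This assumption holds throughout. We take $\mathcal H$ on $\mathbb R^d$. In the Matérn case it is the Sobolev space $H^s(\mathbb R^d)$, with $s=\nu+d/2$ and an equivalent norm.

Let $\rho_i\ge0$ be the positive parts of the residuals on one side of $\widehat m$, not all zero. The learning problem of Allain et al. (2026) for that side is

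$$\inf_{\mathcal A\succeq0}\ J(\mathcal A):=b\,W(\mathcal A)+\Omega(\mathcal A)\quad\text{s.t.}\quad f_{\mathcal A}(X_i)\ge\rho_i,\ \ i\le n,\tag{1}$$

where

$$W(\mathcal A)=\frac1n\sum_i f_{\mathcal A}(X_i),\qquad \Omega(\mathcal A)=\lambda_1\|\mathcal A\|_\star+\lambda_2\|\mathcal A\|_F^2 .$$

We fix $\lambda_1,\lambda_2\ge0$, not both zero. For the operator associated with a map $U$, we also write $W(U)$ and $J(U)$.

**Definition 1.** Let $J_\infty$ be the value of (1), and $J_r$ its value over operators of rank at most $r$. The *price of rank $r$* is

$$\Gamma_r(n)=\sup\,J_r/J_\infty ,$$

where the supremum is over $X_1,\dots,X_n\in\mathcal X$, the residuals, and $b\ge0$.

Nyström approximation and truncated eigendecomposition confine $\mathcal A$ to an $r$-dimensional subspace of $\mathcal H$. A lower bound on $\Gamma_r(n)$ applies to every such method, even if the subspace depends on the responses.

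### 2.1 The exact price up to rank $d$

**Theorem 1 (Upper bound).** *Let $\lambda_2=0$. There is a constant $C$, depending only on the kernel and $d$, such that for all $r,n\ge1$,*

$$\Gamma_r(n)\le C\,n^{2/(r+1)}.$$

**Theorem 2 (Matching lower bound).** *Let $1\le r\le d$, and let the kernel be Gaussian, or Matérn with $\nu>1$. There is $c_r>0$ such that for all $(\lambda_1,\lambda_2)$ and all $n$,*

$$\Gamma_r(n)\ge c_r\,n^{2/(r+1)}.$$

**Elements of proof.** For Theorem 1, one nearly constant square covers all moderate residuals, and random rounding handles the few others. For Theorem 2, the inputs form a small heavy-tailed cluster on which every affordable map is almost affine. An affine map of $r$ variables with $r$ components annihilates a direction of $\mathbb R^{r+1}$, and the cluster tests a fine net of directions. See Sections A.1 to A.3.

### 2.2 Beyond rank $d$

The affine obstruction stops at $r=d$, which might suggest that $d+1$ squares are always adequate. Our main result shows otherwise. Define

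$$D(d,\nu)=\max\left\{\binom{a+p-1}{a}:\ a\ge1,\ \ 1\le p\le d-2,\ \ 2a+p+3<2\nu+d\right\},$$

where $a,p$ are integers and the maximum of the empty set is $0$.

**Theorem 3 (Lower bounds at large rank).** *The following hold for all $(\lambda_1,\lambda_2)$.*

*(a) For the Gaussian kernel and $d\ge4$, there is an absolute constant $c>0$ such that*

$$\Gamma_r(n)\ge c\,n^{1/(r+1)}\qquad\text{for all }r,n\ge1 .$$

*(b) For a Matérn kernel and $1\le r<D(d,\nu)$, there is $c=c(r,d,\nu)>0$ such that $\Gamma_r(n)\ge n^c$ for all large $n$.*

Take the Gaussian kernel with $d\ge4$ and $\lambda_2=0$. By Theorems 1 and 3(a), the least rank that guarantees a fixed, sufficiently large approximation factor is $\Theta(\log n)$.

The threshold in (b) is exponential in $d$. Indeed, take $2a+p=d-3$. The numbers $\binom{d-4-a}{a}$, for $0\le a\le (d-4)/2$, sum to the Fibonacci number $F_{d-3}$. Hence, for $d\ge6$ and every $\nu$,

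$$D(d,\nu)\ \ge\ \frac{2(F_{d-3}-1)}{d}\ \asymp\ \frac1d\Big(\frac{1+\sqrt5}2\Big)^d .$$

For the Matérn $5/2$ kernel, $D=35$ when $d=10$ and $D=3003$ when $d=20$. This threshold concerns guarantees that are uniform in $n$. At a given $n$, Theorem 1 still applies when $\lambda_2=0$.

**Elements of proof.**

1. The inputs form small blocks. Zero residuals pin a competing map at the interpolation nodes of each block, so its value at one extra point is an interpolation error.
2. This error is a linear functional of derivatives of one fixed order. Moving the nodes selects any direction in a large space of such functionals.
3. Regularity makes these derivatives nearly equal across neighboring blocks. A map with too few components then misses one of the directions.

See Sections A.4 to A.6.

### 2.3 Symmetry penalties

**Corollary 4.** *Consider the two-sided problem with the same kernel and regularizer on both sides. Add any penalty $\mathcal P\ge0$ that vanishes when $\mathcal A_{\rm low}=\mathcal A_{\rm up}$. On samples of size $2n$, the price of limiting both ranks to $r$ is at least $\Gamma_r(n)$.*

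*Proof.* Observe each input twice, with residuals $\rho_i$ and $-\rho_i$. Pairs $(\mathcal A,\mathcal A)$ show that the unrestricted value is at most $2J_\infty$. Every feasible pair of ranks at most $r$ costs at least $2J_r$. ∎

This covers the operator penalty and the training set penalty of Allain et al. (2026), at every intensity.

## 3. When one square is enough

The samples in Section 2 are strongly clustered, and $b$ is large. When $\lambda_2=0$, the next theorem explains why. Consider the quadratic program

$$J_{\rm QP}=\min_{u\in\mathcal H}\ \frac bn\sum_iu(X_i)^2+\lambda_1\|u\|_{\mathcal H}^2\quad\text{s.t.}\quad u(X_i)\ge\sqrt{\rho_i},\ \ i\le n .$$

It reduces to $n$ scalar unknowns and has no PSD constraint. Its solution gives the feasible half-width $u^2$, so $J_\infty\le J_1\le J_{\rm QP}$ when $\lambda_2=0$.

**Theorem 5 (A single square).** *Let $\lambda_2=0$.*

*(a) For every sample, $J_{\rm QP}\le(1+b/\lambda_1)J_\infty$. In particular, $J_{\rm QP}=J_\infty$ when $b=0$.*

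*(b) Let the kernel be Matérn, and let the inputs be i.i.d. with a density bounded above and away from zero on $\mathcal X$. For large $n$, with probability at least $1-1/n$, simultaneously for all residuals and all $b$,*

$$\frac{J_{\rm QP}}{J_\infty}\le\begin{cases}C&\text{if } b/\lambda_1\le(n/\log n)^{2s/d},\\ C\log n&\text{otherwise.}\end{cases}$$

*Here $C$ depends only on the kernel, $d$ and the density bounds.*

The equality in (a) uses only $k\ge0$. For such kernels, the trace minimization of Liang (2022) with a fixed mean is therefore a quadratic program. That sign conditions can make semi-definite relaxations exact is classical; see Kim and Kojima (2003). The proof is in Section A.7.

## 4. Conclusion

With nuclear norm regularization and a differentiable feature map, the price of rank $r\le d$ has exact order $n^{2/(r+1)}$. For the Gaussian kernel in dimension at least four, no fixed rank gives a bounded loss. For Matérn kernels, any such rank must be exponential in $d$. Neither the Frobenius term nor a symmetry penalty removes these lower bounds.

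**Future work.** For the Gaussian kernel and $r>d$, our lower and upper exponents differ by a factor of two. The exponent in Theorem 3(b) is not optimized. Our upper bounds do not cover $\lambda_2>0$ or symmetry penalties, and we make no claim about width after calibration.

## 5. References and appendix

### A.1 Proof of Theorem 1

Projecting an operator onto the span of the $\phi(X_i)$ preserves its values at the inputs and does not increase $\Omega$. It therefore suffices to start from a feasible map $U$ with finitely many components. Set

$$T=n^{2/(r+1)},\qquad I=\{i:|U(X_i)|^2>T\,W(U)\},$$

so that $|I|<n/T$.

Let $C_0=1/\min_{\mathcal X}k(\cdot,0)$ and $v=C_0\sqrt{T\,W(U)}\,k(\cdot,0)$. Then $v(X_i)^2\ge\rho_i$ for $i\notin I$. Since $W(U)\le\|U\|^2$, we have $J(v)\le C_0^2\,T\,J(U)$. If $r=1$, then $I$ is empty and we are done.

Otherwise, let $G$ be a matrix with $r-1$ rows and independent $N(0,1/(r-1))$ entries. The Chernoff bound gives $\mathbb P(\chi_m^2\le mx)\le(ex)^{m/2}$ for $x<1$. Take $x=1/(16eT)$. The probability that $|GU(X_i)|^2\le x|U(X_i)|^2$ for some $i\in I$ is at most

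$$(n/T)(16T)^{-(r-1)/2}\le1/4 .$$

Also $\mathbb EJ(GU)=J(U)$, so $J(GU)\le2J(U)$ with probability at least $1/2$. Hence for some $G$, the map $(v,x^{-1/2}GU)\in\mathcal H^r$ is feasible and costs at most $(C_0^2+32e)\,T\,J(U)$. ∎

### A.2 Tools for the lower bounds

Let $g=k(\cdot,0)$ for the Gaussian kernel. For a Matérn kernel, let $g$ be smooth, compactly supported and equal to $1$ on $\mathcal X$. In both cases $g(0)=1$, and $g\pi\in\mathcal H$ for every polynomial $\pi$.

Let $T\ge1$. We call inputs $(X_i)$, together with a map $U$ satisfying $W(U)>0$, **$(r,T)$-hard** if no $V\in\mathcal H^r$ satisfies

$$|V(X_i)|\ge|U(X_i)|\ \text{ for all } i,\qquad W(V)\le T\,W(U),\qquad\|V\|^2\le rT\|U\|^2.\tag{2}$$

Adding inputs at which $U$ vanishes preserves hardness.

**Lemma 6.** *If an $(r,T)$-hard instance of size $n$ exists, then $\Gamma_r(n)\ge T/2$.*

*Proof.* Let $\mathcal A$ be the operator of $U$. Take $\rho_i=|U(X_i)|^2$ and $b=\Omega(\mathcal A)/W(\mathcal A)$. Suppose that a feasible $\mathcal B$ of rank at most $r$ has $J(\mathcal B)\le(T/2)J(\mathcal A)$. Then $W(\mathcal B)\le TW(\mathcal A)$ and $\Omega(\mathcal B)\le T\Omega(\mathcal A)$.

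The second inequality forces $\|\mathcal B\|_{\rm op}\le T\|\mathcal A\|_\star$. Otherwise we would have

$$\Omega(\mathcal B)>\lambda_1T\|\mathcal A\|_\star+\lambda_2T^2\|\mathcal A\|_\star^2\ge T\Omega(\mathcal A).$$

So $\|\mathcal B\|_\star\le rT\|\mathcal A\|_\star$, and a factorization of $\mathcal B$ satisfies (2), a contradiction. ∎

Our instances repeat some inputs, but this is inessential. Hardness survives small perturbations of the inputs, because a weak limit of solutions to (2) along vanishing perturbations would solve (2).

For $0<\delta\le1/4$, set $\sigma=\delta/\sqrt{r+1}$ and

$$\mathcal N=\big\{w\in\sigma(\mathbb Z+\tfrac12)^{r+1}:\ 1-\delta\le|w|\le1+\delta\big\},\qquad N=|\mathcal N|.$$

The next lemma uses random rounding to a lattice, as in Livshyts (2021).

**Lemma 7.** *We have $N\le(C/\delta)^r$ for an absolute constant $C$. Moreover, every linear map $G:\mathbb R^{r+1}\to\mathbb R^r$ satisfies*

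$$\min_{w\in\mathcal N}|Gw|^2\le\frac{\delta^2}N\sum_{w\in\mathcal N}|Gw|^2 .$$

*Proof.* The cubes of side $\sigma$ centered on $\mathcal N$ have disjoint interiors and lie in the shell $\big||w|-1\big|\le3\delta/2$. This shell has volume at most $3\delta(r+1)2^r\big(2\pi e/(r+1)\big)^{(r+1)/2}$. Dividing by $\sigma^{r+1}$ gives the first claim.

Let $v$ be a unit vector with $Gv=0$. Round its coordinates independently and without bias to adjacent lattice values. The result $w$ is within $\delta$ of $v$, so it lies in $\mathcal N$, and

$$\mathbb E|Gw|^2\le\frac{\delta^2\|G\|_F^2}{4(r+1)}.$$

The set $\mathcal N$ is invariant under signed permutations of coordinates. The average of $|Gw|^2$ over $\mathcal N$ is therefore at least $(3/4)^2\|G\|_F^2/(r+1)$. ∎

### A.3 Proof of Theorem 2

Constants here may depend on $r$. Since $\Gamma_r\ge1$, we may assume that $n$ is large. Take $\delta=n^{-1/(r+1)}$, so that $N\le n$. For $w=(w_0,w')\in\mathcal N$, put $\xi_w=w'/w_0\in\mathbb R^r$.

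**The cluster.** We first check that $\sum_w|\xi_w|^2\asymp\delta^{-(r+1)}=n$.

- Each layer of $\mathcal N$ with a fixed $|w_0|\le1/2$ lies in an annulus of width $O(\delta)$, so it has $O(\delta^{1-r})$ points. These layers contribute $O\big(\delta^{1-r}\sum_{l\ge1}(l\delta)^{-2}\big)=O(n)$.
- The points with $|w_0|>1/2$ contribute $O(N)$.
- The $\delta$-balls centered on the layer $w_0=\sigma/2$ cover the equator of the unit sphere. This layer thus has at least $c\delta^{1-r}$ points, each with $|\xi_w|^2\ge c\delta^{-2}$.

Complete the list $(\xi_w)$ with zeros to obtain $\xi_1,\dots,\xi_n$. By symmetry, the matrix $\Sigma=\sum_i(1,\xi_i)(1,\xi_i)^\top$ is diagonal, and $cnI\preceq\Sigma\preceq CnI$.

For small $\eta>0$, set

$$X_i=(\eta\xi_i,0)\in\mathcal X,\qquad U_\eta(x)=g(x)\,(1,x_1/\eta,\dots,x_r/\eta).$$

Then $\|U_\eta\|=O(1/\eta)$, and $U_\eta(X_i)\to(1,\xi_i)$ as $\eta\to0$.

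**The limit.** Fix $n$ and $T$. Suppose that (2) has solutions $V_\eta$ along a sequence $\eta\to0$. The space $\mathcal H$ embeds in $C^{1,\gamma}(\mathcal X)$ for some $\gamma>0$, and $\|V_\eta\|=O(1/\eta)$. Taylor's formula gives $r\times(r+1)$ matrices $G_\eta$ such that

$$V_\eta(X_i)=G_\eta(1,\xi_i)+O(\eta^\gamma).$$

The width inequality in (2) shows that $G_\eta$ is bounded. Any limit point $G$ satisfies $\operatorname{tr}(G\Sigma G^\top)\le T\operatorname{tr}\Sigma$, so $\|G\|_F^2\le CT$.

Since $(1,\xi_w)=w/w_0$, feasibility gives $|Gw|\ge|w|\ge3/4$ on $\mathcal N$. Lemma 7 now yields $9/16\le C'\delta^2T$. For $T=c\delta^{-2}$ with $c$ small, the instance is therefore hard for all small $\eta$. Lemma 6 concludes. ∎

### A.4 Encoding directions in interpolation nodes

Fix $a,p\ge1$ with $r+1\le\binom{a+p-1}a$, and write $y=(y_0,y')\in\mathbb R\times\mathbb R^p$. Choose distinct monomials $q_0,\dots,q_r$ of degree $a$ in $y'$. Put $q=(q_0,\dots,q_r)$ and

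$$P(y)=y_0\,q(y')\in\mathbb R^{r+1}.$$

The map $P$ is homogeneous of degree $a+1$.

**Lemma 8.** *There is a point $y^*$ and, for all small $w\in\mathbb R^{r+1}$, a set $Z_w\subset\mathbb R^{p+1}$ of at most $(a+1)^{p+1}$ nodes that is unisolvent for degree $a$. Let $L_w$ be interpolation on $Z_w$, let $\ell^w_\zeta$ be its Lagrange polynomials, and let $E_wF=(F-L_wF)(y^*)$. Then:*

1. *$\sum_\zeta|\ell_\zeta^w(y^*)|\le\Lambda:=2(e(p+1))^a$.*
2. *On polynomials of degree at most $a+1$, $E_w=E_0+E'(w)+O(|w|^2)$ with $E'$ linear in $w$.*
3. *$E_wP=w+O(|w|^2)$.*

*Proof.* Start from the unisolvent simplex grid $Z_0=\{\alpha/a:\alpha\in\mathbb N^{p+1},|\alpha|\le a\}$. Its face $Z'=Z_0\cap\{y_0=0\}$ is unisolvent for degree $a$ on that hyperplane. So the Lagrange polynomials of the nodes outside $Z'$ vanish on the hyperplane. Choose $y^*$ in the convex hull of $Z'$ with $\ell^0_\zeta(y^*)\ne0$ for all $\zeta\in Z'$.

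For a polynomial $\pi$ of degree at most $a$ on the hyperplane, let $\omega_w(\pi)$ be the sum over $l$ of $w_l$ times the coefficient of $q_l$ in $\pi$. By unisolvence there are numbers $c_\zeta(w)$, linear in $w$, such that

$$-\sum_{\zeta\in Z'}\ell_\zeta^0(y^*)\,c_\zeta(w)\,\pi(\zeta)=\omega_w(\pi)\quad\text{for all such }\pi.$$

Form $Z_w$ by moving each $\zeta\in Z'$ by $c_\zeta(w)$ in the $y_0$ direction, and keeping the other nodes fixed. For small $w$, unisolvence persists and the Lagrange polynomials depend smoothly on $w$. This proves claim 2.

Let $\beta_0,\dots,\beta_p$ be the barycentric coordinates of $y^*$ in the face. The nonzero values $\ell^0_\zeta(y^*)$ are $\prod_i\binom{a\beta_i}{\alpha_i}$, for $\alpha\in\mathbb N^{p+1}$ with $|\alpha|=a$. Their absolute values sum to at most

$$\sum_{|\alpha|=a}\frac{a^a}{\alpha!}=\frac{a^a(p+1)^a}{a!}\le(e(p+1))^a .$$

Claim 1 follows by continuity.

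Finally, $L_0P$ vanishes on $Z'$, hence on the hyperplane. So $\widetilde P:=P-L_0P=y_0(q-\pi)$ with $\deg\pi\le a-1$. The map $\widetilde P$ vanishes at $y^*$ and at all fixed nodes. Therefore

$$E_wP=E_w\widetilde P=-\sum_{\zeta\in Z'}\ell^0_\zeta(y^*)\,c_\zeta(w)\,(q-\pi)(\zeta)+O(|w|^2)=w+O(|w|^2).\qquad∎$$

**Blocks.** Let $t>0$ be small. For $w\in\mathcal N\cup\{0\}$, define the block $B_w=Z_{tw}\cup\{y^*\}$. Call the point $y^*$ of $B_w$ *active* when $w\in\mathcal N$. All other points of all blocks are *silent*, including $y^*\in B_0$.

By Lemma 8, the maps

$$U_w=t^{-1}(P-L_{tw}P)$$

vanish at silent points. For $t$ below a threshold independent of $\delta$, they satisfy $0.7\le|U_w(y^*)|\le1.3$ at active points.

Give each active point multiplicity one and each silent point multiplicity

$$K=\lceil72\Lambda^2N/\delta^2\rceil.$$

The total multiplicity is

$$n_0\le(N+1)\big((a+1)^{p+1}+1\big)K .\tag{3}$$

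For a family $F=(F_w)$ of maps on the blocks, let $S(F)$ be the sum of $|F_w(y)|^2$ over all these points, with multiplicity. In particular, $S((U_w))\le2N$.

**Lemma 9.** *Let $F_w:B_w\to\mathbb R^r$ satisfy $|F_w(y^*)|\ge1/2$ at all active points. For any linear $G:\mathbb R^{r+1}\to\mathbb R^r$, put $e_w=E_{tw}F_w-E_0F_0-Gw$. Then*

$$1\le\frac{8\delta^2}N\,S(F)+64\max_{w\in\mathcal N}|e_w|^2 .$$

*Proof.* Let $\mu$ be the largest value of $|F|$ at a silent point. Expanding $E_{tw}$ and $E_0$ gives

$$\varepsilon:=\max_{w\in\mathcal N}|F_w(y^*)-Gw|\le\max_w|e_w|+3\Lambda\mu .$$

Let $M^2$ be the average of $|F_w(y^*)|^2$ over $\mathcal N$. Lemma 7 gives $1/2-\varepsilon\le\delta(M+\varepsilon)$, so $1/2\le\delta M+2\varepsilon$. Squaring,

$$1\le8\delta^2M^2+576\Lambda^2\mu^2+64\max_w|e_w|^2 .$$

The claim follows from $S(F)\ge NM^2+K\mu^2$. ∎

**Placing the blocks.** In both parts of Theorem 3 we take $\delta\le1/8$ and $T=1/(64\delta^2)$. We write $x=(y,z)\in\mathbb R^{p+1}\times\mathbb R^{d'}$, where $d'=d-p-1\ge1$, and use

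$$U(y,z)=g(y,z)\Big[P(y)-\eta^{a+1}\sum_{w\in\mathcal N\cup\{0\}}\psi_w(z_1)\,(L_{tw}P)(y/\eta)\Big].\tag{4}$$

The functions $\psi_w$ are specified below. Since $L_{tw}P$ has degree at most $a$, the polynomial $\eta^{a+1}(L_{tw}P)(y/\eta)$ has coefficients $O(\eta)$. At any $z$ where $\psi_w=1$ and the other functions vanish,

$$U(\eta y,z)=g(\eta y,z)\,t\eta^{a+1}\,U_w(y).$$

### A.5 Proof of Theorem 3(a)

Take $p=2$ and $a=r$, so that $\binom{a+p-1}a=r+1$. Choose distinct points $z_w$ on the $z_1$-axis within distance $h$ of the origin. Let $\psi_w$ be the corresponding univariate Lagrange polynomials. The inputs are $(\eta y,z_w)$ for $y\in B_w$, with the multiplicities above.

For fixed $t$ and $h$, the map (4) tends to $gP$ in $\mathcal H^{r+1}$ as $\eta\to0$. We may thus assume $\|U\|\le2\|gP\|$. For small $h$ and $\eta$, we also have $0.9\le g\le1$ at the inputs.

Suppose that $V$ satisfies (2), and set $F_w(y)=V(\eta y,z_w)/(t\eta^{a+1})$. Then $|F_w(y^*)|\ge1/2$ at active points, and $S(F)\le2TN$. Lemma 9 gives, for every $G$,

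$$\max_w|e_w|^2\ge3/256.\tag{5}$$

Let $\Pi$ be the homogeneous part of degree $a+1$ in the Taylor expansion of $y\mapsto V(y,0)$ at $0$. In the Gaussian RKHS, all derivatives of order at most $a+2$ are $O(\|V\|)$. Since $E_{tw}$ annihilates polynomials of degree at most $a$,

$$E_{tw}F_w=t^{-1}E_{tw}\Pi+O\big(t^{-1}(\eta+h)\|V\|\big).$$

Take $Gw=E'(w)\Pi$. Then

$$|e_w|\le C_r\big(t+t^{-1}(\eta+h)\big)\|V\|,\qquad\|V\|\le2\sqrt{rT}\,\|gP\| ,$$

with $C_r$ independent of $t,h,\eta$. Choosing $t$, then $h$, then $\eta$ small enough contradicts (5). The instance is therefore $(r,T)$-hard.

These choices do not affect its size. By (3) and Lemma 7, $n_0\le(C_1/\delta^2)^{r+1}$ for an absolute constant $C_1$.

Given $n$, take $\delta^{-2}=n^{1/(r+1)}/C_1$. If $\delta\le1/8$, add copies of a silent input to reach size $n$. Lemma 6 then gives

$$\Gamma_r(n)\ge\frac{n^{1/(r+1)}}{128\,C_1}.$$

If $\delta>1/8$, the right side is below $1$ and the bound is trivial. ∎

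### A.6 Proof of Theorem 3(b)

Choose $(a,p)$ attaining $D(d,\nu)$. Then $\kappa:=s-(a+1)-(p+1)/2>0$. Fix $0<\gamma<\min(1,\nu,\kappa)$. Constants may now depend on $r$, $d$ and the kernel.

Derivatives of order $a+1$ need not exist pointwise, but they have traces on $\{y=0\}$. We therefore repeat the blocks along this subspace.

**Step 1: a trace estimate.** For a Schwartz map $V$, $|\alpha|=a+1$ and $\Delta\in\mathbb R^{d'}$, we claim

$$\|\partial_y^\alpha V(0,\cdot)\|_{L^2}\le C\|V\|,\qquad\|\partial_y^\alpha V(y,\cdot+\Delta)-\partial^\alpha_yV(0,\cdot)\|_{L^2}\le C(|y|+|\Delta|)^\gamma\|V\|.$$

Take Fourier variables $(\xi,\omega)$ for $(y,z)$, use $|e^{i\theta}-1|\le2|\theta|^\gamma$, and apply Cauchy–Schwarz in $\xi$. Both estimates reduce to

$$\sup_\omega\int_{\mathbb R^{p+1}}(1+|\xi|^2+|\omega|^2)^{a+1+\gamma-s}\,d\xi<\infty,$$

which holds because $\gamma<\kappa$.

Let $\Pi^z(y)=\sum_{|\alpha|=a+1}\partial_y^\alpha V(0,z)\,y^\alpha/\alpha!$. Taylor's formula with integral remainder gives

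$$\big\|\eta^{-(a+1)}E_{tw}[V(\eta\,\cdot,z+\Delta)]-E_{tw}\Pi^z\big\|_{L^2(dz)}\le C(\eta+|\Delta|)^\gamma\|V\|.\tag{6}$$

By density, (6) holds for all $V\in\mathcal H^r$, with $\Pi^z$ defined through traces.

**Step 2: the instance.** List $\mathcal N\cup\{0\}$ as $w^0=0,w^1,\dots,w^N$. Choose $h$ and $\tau$ such that $1/(2(N+1)h)$ and $h/\tau$ are integers. Put

$$\Theta=\{z\in[0,1)^{d'}:\ z_1\bmod 2(N+1)h\in[0,h)\},\qquad\Delta_l=(2lh,0,\dots,0).$$

The set $\Theta$ has measure $1/(2(N+1))$. It is tiled by cubes of side $\tau$ with lower corners in $\Theta_\tau=\Theta\cap\tau\mathbb Z^{d'}$.

Choose smooth periodic functions $\psi_{w^l}$ with disjoint supports, equal to $1$ on $\Theta+\Delta_l$, and with $j$-th derivatives $O(h^{-j})$. Take $\eta=h^{\lceil s\rceil}$. The map (4) then satisfies

$$\|U\|\le C(1+\eta h^{-\lceil s\rceil})\le2C.$$

The inputs are $(\eta y,z+\Delta_l)$ for $z\in\Theta_\tau$, $0\le l\le N$ and $y\in B_{w^l}$, with the multiplicities of Section A.4. There are at most $n_0\tau^{-d'}$ of them.

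**Step 3: the contradiction.** Suppose that $V$ satisfies (2), so that $\|V\|^2\le CT$. For $z\in\Theta$, define

$$F^z_{w^l}(y)=\frac{V(\eta y,z+\Delta_l)}{t\eta^{a+1}},\qquad G^zw=E'(w)\Pi^z,$$

and let $e^z_w$ be the errors in Lemma 9. Write $\langle\cdot\rangle$ for the average over $\Theta$. By (6) and claim 2 of Lemma 8,

$$\Big\langle\max_w|e^z_w|^2\Big\rangle\le\sum_{w\in\mathcal N}\big\langle|e^z_w|^2\big\rangle\le CN^2T\big(t^2+t^{-2}(Nh)^{2\gamma}\big).\tag{7}$$

For $z\in\Theta_\tau$, active values have norm at least $0.7$. The average of $S(F^z)$ over $\Theta_\tau$ is at most $2TN$. Since $\mathcal H$ embeds in $C^{0,\gamma}$, moving $z$ within its tile changes each value by at most

$$\varepsilon_\tau=\frac{C\sqrt T\,\tau^\gamma}{t\eta^{a+1}}.$$

Suppose that $n_0\varepsilon_\tau^2\le1/100$. Then active values have norm at least $1/2$ throughout $\Theta$, and

$$\langle S(F^z)\rangle\le4TN+2n_0\varepsilon_\tau^2\le5TN.$$

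Averaging Lemma 9 gives

$$\Big\langle\max_w|e_w^z|^2\Big\rangle\ge3/512.\tag{8}$$

The quantities $N$, $T$ and $n_0$ are bounded by fixed powers of $1/\delta$. Choose in turn $t=\delta^{A_1}$, $h\asymp\delta^{A_2}$ and $\tau\asymp\delta^{A_3}$, with sufficiently large exponents depending only on $(r,d,\nu)$. Then the right side of (7) and $n_0\varepsilon_\tau^2$ both tend to $0$ with $\delta$. This contradicts (8).

For all small $\delta$, we thus have an $(r,1/(64\delta^2))$-hard instance of size at most $\delta^{-A}$, for some $A=A(r,d,\nu)$. Take $\delta=n^{-1/A}$, add silent inputs to reach size $n$, and apply Lemma 6. This gives $\Gamma_r(n)\ge n^{1/A}$ for large $n$. ∎

### A.7 Proof of Theorem 5

**Lemma 10.** *Let $\mathcal G$ be an RKHS whose kernel $k'$ is non-negative, with positive diagonal. For every $U\in\mathcal G^m$ there is $u\in\mathcal G$ with $\|u\|_{\mathcal G}\le\|U\|_{\mathcal G}$ and $u(X_i)\ge|U(X_i)|$ for all $i$.*

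*Proof.* A large multiple of $\sum_ik'(\cdot,X_i)$ satisfies the inequalities. Let $u$ be their solution of least norm. The optimality conditions give $u=\sum_i\theta_ik'(\cdot,X_i)$, with $\theta_i\ge0$ and $\|u\|_{\mathcal G}^2=\sum_i\theta_i|U(X_i)|$.

Choose unit vectors $v_i$ with $\langle v_i,U(X_i)\rangle=|U(X_i)|$. By Cauchy–Schwarz in $\mathcal G^m$ and $k'\ge0$,

$$\|u\|_{\mathcal G}^2\le\|U\|_{\mathcal G}\Big(\sum_{i,j}\theta_i\theta_j\,k'(X_i,X_j)\langle v_i,v_j\rangle\Big)^{1/2}\le\|U\|_{\mathcal G}\,\|u\|_{\mathcal G}.\qquad∎$$

**Part (a).** Apply Lemma 10 in $\mathcal H$ to any feasible $U$. Since $W(u)\le\|u\|^2$,

$$J(u)\le(b+\lambda_1)\|U\|^2\le(1+b/\lambda_1)J(U).$$

**Part (b).** Normalize $\lambda_1=1$. By (a), we may assume $b\ge1$. Partition $\mathcal X$ into dyadic cells of side $h_0\asymp(\log n/n)^{1/d}$, with a large enough implied constant. By Chernoff's bound, with probability at least $1-1/n$ every cell contains between $cnh_0^d$ and $Cnh_0^d$ inputs. We work on this event and fix a feasible $U$.

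*A sampling inequality.* Fix $0<\gamma<\min(1,\nu)$. On a dyadic cube $Q$ of side $h\in[h_0,1]$, the scaled Sobolev embedding reads

$$h^d\Big(\sup_Q|v|^2+h^{2\gamma}[v]^2_{C^{0,\gamma}(Q)}\Big)\le C\big(\|v\|^2_{L^2(Q)}+h^{2s}|v|^2_{H^s(Q)}\big).$$

Put $\|v\|_h^2=\|v\|_{L^2(\mathcal X)}^2+h^{2s}\|v\|_{\mathcal H}^2$. Summing the supremum bounds over $Q$ gives $W(v)\le C\|v\|_h^2$. Comparing $v$ on each cell with its values at the inputs in that cell gives

$$\|v\|^2_{L^2(\mathcal X)}\le CW(v)+C(h_0/h)^{2\gamma}\|v\|_h^2.$$

For a large constant $L$ and dyadic $h\in[Lh_0,1]$, we can absorb the $L^2$ part of the last term and obtain

$$W(v)+h^{2s}\|v\|_{\mathcal H}^2\asymp\|v\|_h^2.\tag{9}$$

*The case $b\le(n/\log n)^{2s/d}$.* Choose a dyadic $h\in[Lh_0,1]$ with $h^{-2s}\asymp b$. Let $\mathcal G$ be $H^s(\mathbb R^d)$ with the norm

$$\|v\|_{\mathcal G}^2=\int(1+h^2|\xi|^2)^s|\widehat v(\xi)|^2\,d\xi\asymp\|v\|_{L^2(\mathbb R^d)}^2+h^{2s}\|v\|_{\mathcal H}^2 .$$

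Its kernel is a positive multiple of a Matérn kernel, so Lemma 10 applies.

The extension operator of Stein (1970) from the cube to $\mathbb R^d$ is bounded on all Sobolev spaces of non-negative integer order, and on $H^s$ by interpolation. Let $\widetilde U$ be the extension of $U|_{\mathcal X}$, and let $u$ be the function that Lemma 10 gives for $\widetilde U$. Then $u$ is feasible for the quadratic program. Using (9) at both ends,

$$J(u)\lesssim b\|u\|_{\mathcal G}^2\le b\|\widetilde U\|^2_{\mathcal G}\lesssim b\|U\|_h^2\lesssim J(U).$$

*The case $b>(n/\log n)^{2s/d}$.* Here $h_0^{-2s}\lesssim b$. For each cell $Q$, let $m_Q=\max_{X_i\in Q}|U(X_i)|$. Let $\psi_Q\ge0$ be a rescaled copy of a fixed smooth bump, equal to $1$ on $Q$ and supported in $2Q$.

The function $u=\sum_Qm_Q\psi_Q$ is feasible, and $\sum_Qm_Q^2\le nW(U)$. Bounded overlap, with interpolation between integer Sobolev orders, gives

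$$W(u)\lesssim h_0^d\sum_Qm_Q^2,\qquad\|u\|^2\lesssim h_0^{d-2s}\sum_Qm_Q^2 .$$

Therefore $J(u)\lesssim nh_0^d\,b\,W(U)\lesssim(\log n)\,J(U)$. Taking the infimum over $U$ completes the proof. ∎
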